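# Gradient Descent on Two-layer Nets: Global Margin Maximization without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods on homogeneous networks are known to approach KKT points of the margin, but global optimality has been proved in few settings. Lyu, Li, Wang and Arora (2021) proved it for two-layer Leaky ReLU nets of any width on linearly separable and symmetric data. Their theorem concerns gradient flow and needs two regularity assumptions, the main one being that certain trajectories do not branch. We prove global margin maximization for gradient descent itself, with neither assumption. The result holds for every such dataset, every width $m\ge2$ and every constant step size $\eta\le\gamma^2/5$, where $\gamma$ is the linear margin of the data. As the initialization scale vanishes, the success probability tends to exactly $1-2^{-(m-1)}$. We also show that no unconditional theorem of this kind holds for gradient flow. On a dataset in $\mathbb R^3$, aligned neurons split with positive probability and the flow is trapped at a suboptimal margin.

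## 1 Introduction

An overparametrized network can fit its training set in many ways, so its predictions depend on which solution the optimizer selects. For linear models on separable data, gradient descent (GD) selects the max-margin classifier (Soudry et al., 2018). For homogeneous networks, gradient flow that has reached small loss converges in direction to a KKT point of the margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Such a point need not be even locally optimal (Vardi et al., 2022). General guarantees of global optimality need infinite or exponential width (Chizat and Bach, 2020; Ji and Telgarsky, 2020).

Lyu et al. (2021, Theorem 4.3) obtained a global guarantee at every width $m\ge2$. They train a two-layer Leaky ReLU net on linearly separable data that is closed under $(x,y)\mapsto(-x,-y)$. With probability $1-2^{-(m-1)}$, gradient flow from a small enough initialization converges to the global-max-margin classifier, which is linear. Two further hypotheses are imposed:

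- no input is orthogonal to the mean of the signed inputs (their Assumption 4.5);
- the flow is unique for all time from every point in a certain family of aligned starting points (their Assumption 4.6, *non-branching*).

The second hypothesis is a condition on the unknown trajectories, and they left its removal as a research direction. Their theorem also does not cover any positive step size. The loss is non-smooth and the time horizon is infinite, so standard discretization bounds do not transfer it to GD.

### 1.1 Our Contribution

We show that **GD with a constant step size and small initialization converges to a global-max-margin direction on every linearly separable and symmetric dataset** (Theorem 4.1). Both regularity assumptions are removed. The allowed step size is explicit and does not depend on the width, the dimension, the sample size or the initialization scale. We also identify the event on which GD succeeds, which shows that the probability $1-2^{-(m-1)}$ is sharp.

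The proof rests on two properties of the two-neuron loss. It is a minimum of finitely many analytic functions, and each of them is unchanged when the two neurons are swapped. The first property gives a descent inequality across kinks. The second implies that, almost surely, one neuron lies on a kink only when the other does, and there the update is continuous.

On the negative side, **the theorem for gradient flow is false without the non-branching assumption** (Theorem 6.1). An unconditional result is therefore available for the discrete algorithm and not for its continuous idealization.

## 2 Related Works

**Non-smooth Gradient Descent.** The discrete-time results of Lyu and Li (2020) need smoothness. Schechtman and Schreuder (2025) allow non-smooth networks. Assuming that the normalized margin stays bounded away from zero, they show that limit directions are critical points of the margin. We start from random initialization and obtain a single, globally optimal limit direction.

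**Structured Data.** Phuong and Lampert (2021) analyze gradient flow on orthogonally separable data. Frei et al. (2023) and Kou et al. (2023) treat nearly orthogonal data with a fixed second layer. On symmetric data, Zhang et al. (2025) show that Leaky ReLU nets follow the dynamics of linear nets if the neurons are exactly aligned and the two signs carry equal mass. At finite width, random initialization gives unequal masses. Tinaz et al. (2026) analyze GD on two ReLU neurons for linear regression with Gaussian inputs.

**Small Initialization.** Early alignment of neurons was described by Maennel et al. (2018). The later analysis of Kumar and Haupt (2024) also uses a non-branching condition to deal with non-uniqueness.

**Borrowed Techniques.** From Lyu et al. (2021) we take the three-phase plan, the embedding of two neurons into $m$, and, in a different form, the inequality that aligns two neurons at a KKT point. The smoothed margin is due to Lyu and Li (2020). We also use the perceptron argument, as in Brutzkus et al. (2018), and Poincaré's classical parametrization of an unstable manifold.

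## 3 Preliminaries

The dataset consists of $n=2N$ examples $(x_i,1)$ and $(-x_i,-1)$ for $i\in[N]$, with $\|x_i\|\le1$. Repetitions are allowed. Our only assumption is linear separability:
$$\gamma:=\max_{\|w\|=1}\min_i\langle w,x_i\rangle>0 .$$
Let $w^*$ be the maximizer. By duality, $\gamma w^*=\sum_i\varpi_ix_i$ for a probability vector $\varpi$.

### 3.1 Two-Layer Leaky ReLU Networks and Margins

Fix $\alpha\in(0,1)$ and put $p=\frac{1+\alpha}2$, $\bar p=\frac{1-\alpha}2$. The activation is $\phi(z)=\max\{z,\alpha z\}=pz+\bar p|z|$. The network is $f_\theta(x)=\sum_{k=1}^ma_k\phi(\langle w_k,x\rangle)$, and $\theta$ lists the neurons $\xi_k=(w_k,a_k)$. The output margins $q_i^\pm=\pm f_\theta(\pm x_i)$ are
$$q_i^\pm=p\sum_ka_k\langle w_k,x_i\rangle\pm h_i,\qquad h_i=\bar p\sum_ka_k|\langle w_k,x_i\rangle|. \tag{1}$$
Write $q_{\min}$ for the smallest of them and $\bar\gamma(\theta)=q_{\min}/\|\theta\|^2$ for the normalized margin. Item 1 below is essentially Theorem 4.2 of Lyu et al. (2021).

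**Lemma 3.1.**
1. The maximum of $\bar\gamma$ is $\gamma^*=p\gamma/2$. A unit vector $\theta$ attains it if and only if $w_k=a_kw^*$ for all $k$ and $\sum_ka_k|a_k|=0$. In that case $f_\theta(x)=\frac{1+\alpha}4\langle w^*,x\rangle$.
2. If all $a_k\ge0$, or all $a_k\le0$, then $\bar\gamma(\theta)\le\alpha\gamma/2<\gamma^*$.

*Proof.* Averaging (1) with $\varpi$ gives $q_{\min}\le p\gamma\sum_ka_k\langle w_k,w^*\rangle-\sum_i\varpi_i|h_i|\le p\gamma\|\theta\|^2/2$, with equality exactly in the stated case. If all $a_k\ge0$, then $q_i^-\le\alpha\sum_ka_k\langle w_k,x_i\rangle$, and we average again. If all $a_k\le0$, use $q_i^+$. ∎

### 3.2 Gradient Descent

Let $\ell(q)=\ln(1+e^{-q})$, $g=-\ell'$, $g_i^\pm=g(q_i^\pm)$ and $L=\frac1n\sum_{i,\pm}\ell(q_i^\pm)$. Let $M_v$ be the symmetric map $(w,a)\mapsto(av,\langle w,v\rangle)$, which has norm $\|v\|$. A GD step is
$$\xi_k\leftarrow(I+\eta M_{v_k})\xi_k,\qquad v_k=\frac1n\sum_i\big[p(g_i^++g_i^-)+\bar p\,\varsigma_{ki}(g_i^+-g_i^-)\big]x_i, \tag{2}$$
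where $\varsigma_{ki}=\operatorname{sgn}\langle w_k,x_i\rangle$. Our proofs allow any $\varsigma_{ki}\in[-1,1]$ when $\langle w_k,x_i\rangle=0$, which covers all Clarke subgradients. With $G=\frac1n\sum_{i,\pm}g_i^\pm\le\min\{1,L\}$, we have
$$\|v_k\|\le G,\qquad\langle v_k,w^*\rangle\ge\gamma\max\{\|v_k\|,\alpha G\}. \tag{3}$$

At the origin every $v_k$ equals $\mu=\frac pn\sum_ix_i$. Put
$$\lambda=\|\mu\|,\qquad\bar\mu=\mu/\lambda,\qquad\xi^*=(\bar\mu,1),\qquad\beta=1+\eta\lambda .$$
Near the origin a step is $\theta\mapsto A\theta+O(\|\theta\|^3)$, where $A$ applies $I+\eta M_\mu$ to each neuron. The matrix $I+\eta M_\mu$ has eigenvalue $\beta$ on $\xi^*$, and its other eigenvalues lie in $(0,1]$.

## 4 Training on Linearly Separable and Symmetric Data

We use the initialization of Lyu et al. (2021). It is $\theta_0=\sigma\bar\theta$, with independent $\bar w_k\sim\mathcal N(0,I)$ and $\bar a_k\sim\mathcal N(0,c_{\rm init}^2)$ for a fixed constant $c_{\rm init}$. Let $b_k=(\langle\bar w_k,\bar\mu\rangle+\bar a_k)/2$. Let $\mathcal E$ be the event that all $b_k$ are nonzero and both signs occur. Then $\Pr[\mathcal E]=1-2^{-(m-1)}$.

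Let $\mathcal M_\sigma$ be the event that $L(\theta_t)\to0$ and $\theta_t/\|\theta_t\|$ converges to a global maximizer of $\bar\gamma$. On this event, Lemma 3.1 gives
$$\lim_{t\to\infty}f_{\theta_t/\|\theta_t\|}(x)=\tfrac{1+\alpha}4\langle w^*,x\rangle\qquad\text{for all }x.$$

**Theorem 4.1.** Consider any linearly separable and symmetric dataset, any $\alpha\in(0,1)$, any width $m\ge2$ and any step size $0<\eta\le\gamma^2/5$.

1. As $\sigma\to0$, $\Pr[\mathcal M_\sigma\,\triangle\,\mathcal E]\to0$. In particular,
$$\lim_{\sigma\to0}\Pr[\mathcal M_\sigma]=1-2^{-(m-1)}.$$
2. For almost every $\bar\theta\in\mathcal E$, the set of $\sigma$ for which $\mathcal M_\sigma$ fails has Lebesgue density zero at $0$.
3. For almost every $\bar\theta\notin\mathcal E$ and all sufficiently small $\sigma$, $\limsup_t\bar\gamma(\theta_t)\le\alpha\gamma/2$.

The conditional theorem for gradient flow covers all small $\sigma$, whereas Item 2 allows a sparse set of exceptions. In discrete time, varying $\sigma$ moves the iterates relative to the kinks, and we discard the scales at which an iterate lands very close to one.

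## 5 Proof Outline for Gradient Descent

This section states the result of each phase and deduces Theorem 4.1. The remaining proofs are in Appendices A–D.

### 5.1 Phase I: Two-Neuron Orbits Leaving the Origin

Let $\vartheta=(z_1,a_1,z_2,a_2)$ denote the network with neurons $(z_1,a_1)$ and $-(z_2,a_2)$. Put $u_k=a_kz_k$ and $t_{ki}=\langle u_k,x_i\rangle$. For a *pattern* $e\in\{\pm1\}^N$, define
$$L_e(\vartheta)=\frac1n\sum_{i,\pm}\ell\big(p(t_{1i}+t_{2i})\pm\bar p(t_{1i}-e_it_{2i})\big),\qquad F_e(\vartheta)=\vartheta-\eta\nabla L_e(\vartheta).$$
Each $L_e$ is analytic, convex in $(u_1,u_2)$, and invariant under the *swap* $(z_1,a_1)\leftrightarrow(z_2,a_2)$.

Call $e$ *admissible* at $\vartheta$ if $e_i\langle z_1,x_i\rangle\langle z_2,x_i\rangle\ge0$ for all $i$. In that case $L_e(\vartheta)=L(\vartheta)$, and $F_e$ performs the step (2) with signs $\varsigma_{2i}=-e_i\varsigma_{1i}\in\{\pm1\}$. A *two-neuron orbit* is a sequence of such steps.

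If $a_1,a_2>0$, then $|h_i|=\bar p\big||t_{1i}|-|t_{2i}|\big|\le\bar p|t_{1i}\pm t_{2i}|$. Since $\ell(q+h)+\ell(q-h)$ increases with $|h|$, we obtain
$$L(\vartheta)=\min_eL_e(\vartheta)\qquad\text{whenever }a_1,a_2>0. \tag{4}$$

For $r\in\mathbb R^2$, let $\iota(r)=(r_1\xi^*,r_2\xi^*)$.

**Lemma 5.1.** There is a Borel null set $\mathcal Z$ such that for each $r\in(0,\infty)^2\setminus\mathcal Z$ there is a two-neuron orbit $(\vartheta_t)_{t\in\mathbb Z}$ with the following properties. First, $\beta^{-t}\vartheta_t\to\iota(r)$ as $t\to-\infty$. Second, for every $T$ there is $C$ such that
$$C^{-1}|\langle z_2,x_i\rangle|\le|\langle z_1,x_i\rangle|\le C|\langle z_2,x_i\rangle|\qquad\text{for all }i\text{ and all times }t\le T. \tag{5}$$

### 5.2 Phase II: Following the Embedded Orbit

On $\mathcal E$, let $b_+$ and $b_-$ be the Euclidean norms of the positive and negative parts of $b$. The embedding $\pi_b(\vartheta)$ has $k$-th neuron $\frac{b_k}{b_+}(z_1,a_1)$ if $b_k>0$, and $\frac{b_k}{b_-}(z_2,a_2)$ if $b_k<0$. It is a linear isometry that preserves the network function and maps two-neuron orbits to solutions of (2).

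**Lemma 5.2.** Let $\bar\theta\in\mathcal E$ and $\sigma_j=\kappa_j\beta^{-n_j}$, with integers $n_j\to\infty$ and $\kappa_j\to\kappa>0$. Suppose that $r=\kappa(b_+,b_-)\notin\mathcal Z$, and let $\vartheta_t$ be its orbit. Then for every $T$, the iterate at time $n_j+T$ of GD from $\sigma_j\bar\theta$ converges to $\pi_b(\vartheta_T)$ as $j\to\infty$.

### 5.3 Phase III: Convergence to a Global-Max-Margin Direction

For $\xi=(w,a)$, write $s=\langle w,w^*\rangle$ and $D=\|w\|^2-a^2$. Define the open cone
$$\mathcal K=\{\xi:\ a>0,\ s>0,\ \|w\|<2s/\gamma,\ |D|<s^2/2\}.$$
It contains $\xi^*$ and $(w^*,1)$, and it is invariant under (2) by Lemma A.1.

**Theorem 5.3.** Along any two-neuron orbit that starts with $(z_1,a_1),(z_2,a_2)\in\mathcal K$, we have $\|\vartheta_t\|\to\infty$ and $\vartheta_t/\|\vartheta_t\|\to\frac12(w^*,1,w^*,1)$.

**Theorem 5.4.** Let $\theta^*$ be a unit maximizer of $\bar\gamma$ with no zero neuron. If $\|\theta_0\|$ is large enough and $\theta_0/\|\theta_0\|$ is close enough to $\theta^*$, then GD from $\theta_0$ has $L\to0$ and converges in direction to a maximizer of $\bar\gamma$.

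*Proof of Theorem 4.1.* Work first in the setting of Lemma 5.2. Both $(z_k,a_k)$ lie in $\mathcal K$ for very negative $t$, so Theorem 5.3 applies. For large $T$, a neighborhood of $\pi_b(\vartheta_T)$ therefore satisfies the hypotheses of Theorem 5.4. Hence
$$\mathcal M_{\sigma_j}\text{ holds for all large }j. \tag{6}$$

For Item 3, almost surely all $b_k$ have the same strict sign, say positive. Then all neurons of $A^l\bar\theta$ lie in $\mathcal K$ for some $l$. Since $\theta_l/\sigma\to A^l\bar\theta$, the same holds for $\theta_l$ when $\sigma$ is small, and hence for all later iterates. Lemma 3.1 gives the bound.

For Item 1, every sequence $\sigma_j\to0$ has a subsequence of the form $\kappa_j\beta^{-n_j}$ with $\kappa_j\to\kappa\in[1,\beta]$. Conditioned on $\mathcal E$, the pair $(b_+,b_-)$ has a density, so $\kappa(b_+,b_-)\notin\mathcal Z$ almost surely. By (6) and Item 3, $\mathbf 1_{\mathcal M_{\sigma_j}}\to\mathbf 1_{\mathcal E}$ almost surely along the subsequence. This proves Item 1.

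For Item 2, Fubini's theorem shows that almost every $\bar\theta\in\mathcal E$ satisfies $\kappa(b_+,b_-)\notin\mathcal Z$ for almost every $\kappa\in[1,\beta]$. By (6) and dominated convergence, the fraction of failing scales in $[\beta^{-j},\beta^{1-j}]$ tends to zero. ∎

## 6 Gradient Flow Needs a Regularity Assumption

Gradient flow means any solution of $\dot\theta\in-\partial^\circ L(\theta)$, where $\partial^\circ$ is the Clarke subdifferential.

**Theorem 6.1.** For every $\alpha\in(0,1)$ there is a linearly separable and symmetric dataset in $\mathbb R^3$, with $\langle\mu,x_i\rangle\ne0$ for all $i$, such that the following holds at width $m=3$. There is a nonempty open set $\mathcal O\subset\mathcal E$ such that, for all $\bar\theta\in\mathcal O$ and all sufficiently small $\sigma$, every gradient flow trajectory from $\sigma\bar\theta$ satisfies $\limsup_t\bar\gamma(\theta(t))<\gamma^*$.

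The flow conserves $D$ and preserves $\mathcal K$, so Item 3 of Theorem 4.1 holds for it with the same proof. Its success probability on this dataset is thus at most $3/4-\Pr[\mathcal O]$ in the limit $\sigma\to0$. So the conclusion of Lyu et al. (2021, Theorem 4.3) fails, although every hypothesis other than non-branching holds.

In the construction (Appendix E), a mirror symmetry forces two aligned neurons to reach two kinks at almost the same moment. Crossing either kink pushes a neuron away from the other kink, so the two neurons separate, however close they were. Nine further inputs then trap the network near a spurious local maximum of the margin. GD with a fixed step size and small enough initialization moves both neurons across together.

## 7 Conclusions and Future Works

On linearly separable and symmetric data, GD from small initialization maximizes the margin globally with no regularity assumption, while gradient flow need not. Our argument gives no explicit bound on how small $\sigma$ must be, and it uses $\alpha>0$. It also remains open whether gradient flow succeeds on almost every symmetric separable dataset.

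## References

- A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.
- L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.
- D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. Found. Comput. Math., 2020.
- S. Frei, G. Vardi, P. Bartlett, N. Srebro, W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. ICLR, 2023.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
- Y. Kou, Z. Chen, Q. Gu. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. NeurIPS, 2023.
- A. Kumar, J. Haupt. Directional convergence near small initializations and saddles in two-homogeneous neural networks. arXiv:2402.09226, 2024.
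- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: margin maximization and simplicity bias. NeurIPS, 2021.
- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- M. Phuong, C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. ICLR, 2021.
- S. Schechtman, N. Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668, 2025.
- D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
- B. Tinaz, C. Xie, M. Soltanolkotabi. When both layers learn: training dynamics of representing linear models via ReLU networks. arXiv:2606.04476, 2026.
- G. Vardi, O. Shamir, N. Srebro. On margin maximization in linear and ReLU networks. NeurIPS, 2022.
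- Y. Zhang, A. Saxe, P. Latham. When are bias-free ReLU networks effectively linear networks? TMLR, 2025.

## A Additional Lemmas

In Appendices A and D, a prime marks a value after one step.

**Lemma A.1.** Let $\|v\|\le1$, $\langle v,w^*\rangle\ge\gamma\|v\|$ and $\xi'=(I+\eta M_v)\xi$.

1. If $\xi\in\mathcal K$, then $\xi'\in\mathcal K$. Moreover, $\eta^2a^2\|v\|^2\le\frac14(s'^2-s^2)$ and $|D'-D|\le\frac12\|v\|(s'^2-s^2)$.
2. Suppose that $\xi\pm\xi^\circ\in\mathcal K$, and that $\xi$ and $\xi^\circ$ undergo the same sequence of such steps. Then $\|\xi^\circ\|\le3\|\xi\|/\gamma$ at all times.

*Proof.* In $\mathcal K$ we have $s^2/2\le\|w\|^2/2<a^2<\frac32\|w\|^2$, $a<2.2s/\gamma$ and $\|\xi\|\le3s/\gamma$. Also $s'-s\ge\gamma\eta a\|v\|$. Using $\eta\le\gamma^2/5$,
$$\eta^2a^2\|v\|^2\le2.2\,\eta\gamma^{-2}\|v\|\,s(s'-s)\le\tfrac14\|v\|(s'^2-s^2).$$
The bound on $D$ follows from $D'-D=\eta^2(a^2\|v\|^2-\langle w,v\rangle^2)$. In addition, $\|w'\|\le\|w\|+(s'-s)/\gamma$ and $a'\ge a(1-\sqrt2\eta)>0$. Hence $\xi'\in\mathcal K$.

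For Item 2, the vectors $\xi\pm\xi^\circ$ stay in $\mathcal K$. Therefore $2\|\xi^\circ\|\le\|\xi+\xi^\circ\|+\|\xi-\xi^\circ\|\le6s(\xi)/\gamma$. ∎

We also use a discrete Grönwall inequality, which follows by induction. If nonnegative numbers satisfy $\delta_{t+1}\le(\beta+C\beta^{2t})\delta_t+\epsilon_t$ for $t_0\le t<T$, then
$$\beta^{-T}\delta_T\le\prod_{t<T}(1+C\beta^{2t})\Big(\beta^{-t_0}\delta_{t_0}+\sum_{t_0\le t<T}\beta^{-t}\epsilon_t\Big). \tag{7}$$
The product is finite and does not depend on $t_0$.

## B Proofs for Phase I

**Lemma B.1.** For each pattern $e$ there is a real-analytic map $\Theta_e$ on $\mathbb R^2$ with $\Theta_e(r)=\iota(r)+O(\|r\|^3)$ and $\Theta_e(\beta r)=F_e(\Theta_e(r))$. Exchanging $r_1$ and $r_2$ swaps the two neurons of $\Theta_e(r)$.

*Proof.* On a small complex ball, $F_e$ is holomorphic, $F_e(\vartheta)=A\vartheta+O(\|\vartheta\|^3)$, and its derivative has norm at most $\beta+C\|\vartheta\|^2$. For small $r\in\mathbb C^2$ and $-j\le t\le0$, put $\vartheta^{j}_t=F_e^{\,t+j}(\beta^{-j}\iota(r))$.

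By (7) and induction, $\|\vartheta_t^j\|\le2\beta^t\|\iota(r)\|$. Since $\vartheta^{j+1}_{-j}-\vartheta^j_{-j}=O(\beta^{-3j}\|r\|^3)$, (7) gives $\vartheta^{j+1}_0-\vartheta^j_0=O(\beta^{-2j}\|r\|^3)$. So $\Theta_e=\lim_j\vartheta_0^j$ is holomorphic near $0$ and has the stated properties there. The functional equation extends it to $\mathbb R^2$. ∎

*Proof of Lemma 5.1.* Let $P_{e,i}(r)$ be the value of $\langle z_1,x_i\rangle$ at $\Theta_e(r)$. The value of $\langle z_2,x_i\rangle$ is then $P_{e,i}(r_2,r_1)$. Let $o_{e,i}\le\infty$ be the order of vanishing of $P_{e,i}$ at $0$. When it is finite, let $\hat P_{e,i}$ be the lowest homogeneous part. Put into $\mathcal Z$ the zeros of all the polynomials $\hat P_{e,i}(r_1,r_2)\hat P_{e,i}(r_2,r_1)$, and fix $r$ outside them.

**An admissible pattern for the past.** Call $i$ *wrong* for $e$ if $o_{e,i}<\infty$ and $e_i\hat P_{e,i}(r_1,r_2)\hat P_{e,i}(r_2,r_1)<0$. Let $o(e)$ be the least order of a wrong index, or $\infty$ if there is none. Choose $e$ to maximize $o(e)$. We claim that $o(e)=\infty$.

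Suppose that $o=o(e)$ is finite, and obtain $\tilde e$ by flipping all wrong indices. Whatever $e_i$ is, index $i$ contributes $\frac pnx_i+O(|t_{1i}|+|t_{2i}|)$ to each $v_k$. Hence
$$\|F_{\tilde e}(\vartheta)-F_e(\vartheta)\|\le C\|\vartheta\|^2\max_{k,\ i\text{ wrong}}|\langle z_k,x_i\rangle|.$$
At $\vartheta=\Theta_e(y)$ with $y\in\mathbb R^2$ small, the right side is $O(\|y\|^{o+2})$. Apply (7) to $\delta_t=\|\Theta_{\tilde e}(\beta^ty)-\Theta_e(\beta^ty)\|$ and let $t_0\to-\infty$. This gives $\Theta_{\tilde e}(y)-\Theta_e(y)=O(\|y\|^{o+2})$.

Thus $e$ and $\tilde e$ have the same indices of order at most $o$, with the same lowest parts. None of these indices is wrong for $\tilde e$. So $o(\tilde e)>o(e)$, a contradiction.

Since no index is wrong, $e$ is admissible at $\vartheta_t:=\Theta_e(\beta^tr)$ for all $t$ up to some $t_0$. After decreasing $t_0$, (5) also holds for these times. Indeed, for each $i$, either both inner products vanish identically, or their ratio has a finite nonzero limit as $t\to-\infty$.

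**The future.** Continue the orbit with any admissible patterns. Each later iterate is the value at $r$ of a map
$$y\mapsto F_{e_l}\circ\dots\circ F_{e_1}\circ\Theta_e(\beta^{t_0}y).$$
Over all choices of $t_0$, $l$ and the patterns, there are countably many such maps. Each is analytic on $\mathbb R^2$ and commutes with the swap.

For each map and each $i$, the functions $\langle z_1,x_i\rangle$ and $\langle z_2,x_i\rangle$ are therefore either both identically zero or both nonzero almost everywhere. In the second case, add their zeros to $\mathcal Z$. For $r\notin\mathcal Z$, at each time the two inner products are then both zero or both nonzero. This gives (5) at the finitely many times in $(t_0,T]$. ∎

## C Proofs for Phase II

*Proof of Lemma 5.2.* Let $\hat\theta_t=\pi_b(\vartheta_t)$, and mark quantities on this orbit with hats. Constants may depend on $T$, $r$ and $b$. For $t\le T$ we have $\|\hat\theta_t\|\le C\beta^t$ and $\|\hat v_k\|\le\lambda+C\beta^{2t}$.

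Take any $\theta$ with $\delta=\|\theta-\hat\theta_t\|\le\beta^t$. Then $|g_i^\pm-\hat g_i^\pm|\le C\beta^t\delta$. If $\varsigma_{ki}\ne\hat\varsigma_{ki}$, then $|\langle\hat w_k,x_i\rangle|\le\delta$. By (5), both $|\langle z_1,x_i\rangle|$ and $|\langle z_2,x_i\rangle|$ are then at most $C\delta$, so
$$|\hat g_i^+-\hat g_i^-|\le|\hat h_i|\le C\beta^t\delta .$$
It follows from (2) that $\|v_k-\hat v_k\|\le C\beta^t\delta$, whether or not the signs agree.

After one step, the $k$-th neurons differ by $(I+\eta M_{\hat v_k})(\xi_k-\hat\xi_k)+\eta M_{v_k-\hat v_k}\xi_k$. The distance to $\hat\theta_{t+1}$ is therefore at most $(\beta+C\beta^{2t})\delta$.

Let $\theta^j$ be GD from $\sigma_j\bar\theta$. For fixed $l$, $\theta^j_l/\sigma_j\to A^l\bar\theta$. Also $\beta^{-t}\hat\theta_t\to\kappa(b_k\xi^*)_k$ as $t\to-\infty$. Since $b_k\xi^*$ is the projection of $(\bar w_k,\bar a_k)$ on the top eigenvector,
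$$\lim_{j\to\infty}\beta^{n_j-l}\|\theta^j_l-\hat\theta_{l-n_j}\|\le\kappa\beta^{-l}\|\bar\theta\|.$$
For large $l$, (7) shows inductively that the condition $\delta\le\beta^t$ persists up to time $T$, and that $\limsup_j\|\theta^j_{n_j+T}-\hat\theta_T\|\le C\beta^{-l}$. Now let $l\to\infty$. ∎

## D Proofs for Phase III

### D.1 Margin Monotonicity

Given a step with signs $\varsigma$, define the quadratic forms $Q_i^\pm=\sum_k(p\pm\bar p\varsigma_{ki})a_k\langle w_k,x_i\rangle$ and the loss $L^\varsigma=\frac1n\sum_{i,\pm}\ell(Q_i^\pm)$. Then $L^\varsigma(\theta)=L(\theta)$, and $\theta'=\theta+\eta V$ with $V=-\nabla L^\varsigma(\theta)$. Call the step *regular* if $L(\theta')\le L^\varsigma(\theta')$.

Let $V^\perp$ be the component of $V$ orthogonal to $\theta$, and put
$$\Lambda=\ln\frac1{nL}-1,\qquad\tilde\gamma=\frac{\Lambda}{\|\theta\|^2},\qquad\nu=\frac1n\sum_{i,\pm}g_i^\pm q_i^\pm.$$
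We have $\langle V,\theta\rangle=2\nu$ and $\|V\|\le G\|\theta\|$. When $L$ is small enough, the bounds $\ell(q_{\min})\le nL\le ne^{-q_{\min}}$ and $g\ge\ell(1-\ell)$ give
$$\Lambda+\tfrac34\le q_{\min}\le\Lambda+1+\ln n,\qquad\nu\ge L(\Lambda+\tfrac12),\qquad1\le\Lambda\le\tfrac12\|\theta\|^2. \tag{8}$$

**Lemma D.1.** There is $c_0>0$ such that every regular step with $L(1+\|\theta\|^6)\le c_0$ satisfies $L'\le L$, $\|\theta'\|\ge\|\theta\|$ and
$$\ln\tilde\gamma'-\ln\tilde\gamma\ge\frac{\eta\|V^\perp\|^2}{L\Lambda}.$$

*Proof.* Each $Q_i^\pm$ changes by $\eta\langle\nabla Q_i^\pm,V\rangle+O(L^2\|\theta\|^2)$, which is $O(L\|\theta\|^2)$. The function $(q_j)\mapsto-\ln\sum_j\ell(q_j)$ has bounded first and second derivatives, because $|\ell'|\le\ell$ and $0\le\ell''\le\ell$. Regularity and Taylor's formula give $\Lambda'\ge\Lambda+\eta\|V\|^2/L-O(L^2\|\theta\|^4)$.

We also have $\ln\|\theta'\|^2-\ln\|\theta\|^2\le4\eta\nu/\|\theta\|^2+L^2$ and $\|V\|^2=\|V^\perp\|^2+4\nu^2/\|\theta\|^2$. Therefore
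$$\ln\tilde\gamma'-\ln\tilde\gamma\ge\frac{\eta\|V^\perp\|^2}{L\Lambda}+\frac{4\eta\nu}{\|\theta\|^2}\Big(\frac\nu{L\Lambda}-1\Big)-O(L^2\|\theta\|^4).$$
By (8), the middle term is at least $2\eta L/\|\theta\|^2$. It dominates the error when $c_0$ is small. The norm increases because $\nu>0$, and so $\Lambda$ increases too. ∎

Write $s_k=|\langle w_k,w^*\rangle|$, and let $\Delta$ denote a one-step increment.

**Lemma D.2.** Suppose that all neurons start in $\mathcal K\cup-\mathcal K$ and all steps are regular. Then $L\to0$, $\|\theta\|\to\infty$, $\sum_tG_t=\infty$ and $|a_k|/\|w_k\|\to1$. The margin $\bar\gamma$ converges to some $\gamma_\infty>0$, and
$$\Delta\ln\|\theta\|=\eta G(2\gamma_\infty+o(1)),\qquad\Delta\ln s_k=\eta(1+o(1))\frac{\|w_k\|}{s_k}\langle v_k,w^*\rangle. \tag{9}$$
Moreover, $V/(G\|\theta\|)-2\gamma_\infty\theta/\|\theta\|\to0$ along a subsequence.

*Proof.* By (3) and $|a_k|\ge s_k/\sqrt2$, we have $s_k'\ge s_k(1+\eta\alpha\gamma G/\sqrt2)$. Hence $\sum_{\tau<t}G_\tau\le C\ln(2+\|\theta_t\|)$.

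By Lemma A.1, the quantity $\sum_k(\|w_k\|^2-s_k^2/4)$ increases by at most $2\eta\nu$ per step, and it is comparable to $\|\theta\|^2$. For $t\ge2$ and every $q$ we have $g(q)q\le2g(q)\ln t+1/t$. Summing over $\tau<t$ gives $\|\theta_t\|^2\le C\ln t\cdot\ln(2+\|\theta_t\|)$. So both $\|\theta_t\|$ and $\sum_{\tau<t}G_\tau$ are $O(\ln t)$.

Some $\tau\in[t/2,t]$ therefore has $G_\tau=O(\ln t/t)$. For large $t$, all margins are positive at that time, so $L_\tau\le2G_\tau$. Lemma D.1 then applies inductively from $\tau$ to $t$ and gives $L_t=O(\ln t/t)$. In particular, it applies at all large times.

Since $L\to0$, the norm diverges. Since $\|\theta'\|\le(1+\eta G)\|\theta\|$, we get $\sum_tG_t=\infty$, and so every $s_k$ diverges. Lemma A.1 and $\|v_k\|\to0$ give $D_k/s_k^2\to0$, which implies $|a_k|/\|w_k\|\to1$.

The quantity $\tilde\gamma$ is eventually positive, increasing and bounded. By (8), $\bar\gamma$ has the same limit $\gamma_\infty$. Since $g(q)/g(q_{\min})\le2e^{-(q-q_{\min})}$, we have $\nu/G=q_{\min}+O(1)$. Thus $\nu/(G\|\theta\|^2)\to\gamma_\infty$, and (9) follows from (2).

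Finally, Lemma D.1 and $L\Lambda\le G\|\theta\|^2$ give $\sum_tG\,\big(\|V^\perp\|/(G\|\theta\|)\big)^2<\infty$. As $\sum_tG=\infty$, this yields the subsequence. ∎

### D.2 The Two-Neuron Case

*Proof of Theorem 5.3.* All steps are regular by (4), so Lemma D.2 applies. By Lemma 3.1, it suffices to prove that $\gamma_\infty\ge\gamma^*$.

**Neither neuron becomes negligible.** If all $\langle z_k,x_i\rangle$ are positive, then the two neurons have opposite signs $\varsigma$, and (2) gives
$$\langle v_1+v_2,w^*\rangle\ge2p\gamma G. \tag{10}$$
Otherwise some $z_k$ satisfies $\big\|z_k/\|z_k\|-w^*\big\|\ge\gamma$, so $s_k/\|z_k\|\le1-\gamma^2/2$. In both cases, (3) and (9) give
$$\Delta\ln(s_1s_2)\ge\eta\gamma G\Big(\min\Big\{1+\alpha,\ \alpha+\frac\alpha{1-\gamma^2/2}\Big\}-o(1)\Big).$$
The minimum exceeds $2\alpha$. Since $s_1s_2\le\|\vartheta\|^2$ and $\sum G=\infty$, comparison with (9) gives $\gamma_\infty>\alpha\gamma/2$. By Lemma 3.1, no limit direction has a zero neuron.

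**The neurons align.** Refine the subsequence of Lemma D.2 so that the direction converges. Write the limit as $(\hat a_1\hat z_1,\hat a_1,\hat a_2\hat z_2,\hat a_2)$, with $\hat a_k>0$ and unit vectors $\hat z_k$. Along this subsequence, $v_k/G\to2\gamma_\infty\hat z_k$.

We have $v_k=-\nabla_{u_k}L_e$. The gradient of the convex function $L_e$ is monotone. Comparing it at $(u_1,u_2)$ and $(u_2,u_1)$, and using swap invariance, gives $\langle v_1-v_2,u_1-u_2\rangle\le0$. In the limit this reads
$$(\hat a_1^2+\hat a_2^2)(1-\langle\hat z_1,\hat z_2\rangle)\le0,$$
so $\hat z_1=\hat z_2$. The limit has positive margin, so (1) gives $\langle\hat z_1,x_i\rangle>0$ for all $i$. Hence (10) holds late in the subsequence, and $4\gamma_\infty\ge2p\gamma=4\gamma^*$. ∎

### D.3 Local Convergence at Any Width

*Proof of Theorem 5.4.* Let $\epsilon_k=\operatorname{sgn}a_k^*$. Let $\mathcal P$ be the set where $\epsilon_k\langle w_k,x_i\rangle>0$ for all $k$ and $i$. In $\mathcal P$, neurons of the same sign share the same $v_k$.

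There is $c>0$ such that $\epsilon_k(\xi_k\pm c\xi_j)\in\mathcal K$ for all $j,k$ whenever the direction of $\theta$ is near $\theta^*$. Define the compact set
$$\mathcal C=\Big\{\|\theta\|=1:\ \epsilon_ka_k\ge0\text{ for all }k,\ \ \|\xi_j\|\le\tfrac3{c\gamma}\|\xi_k\|\text{ whenever }\epsilon_j=\epsilon_k\Big\}.$$
By Lemma A.1, if $\theta_0,\dots,\theta_t\in\mathcal P$, then the direction of $\theta_{t+1}$ lies in $\mathcal C$.

By Lemma 3.1, a maximizer of $\bar\gamma$ in $\mathcal C$ has no zero neuron and lies in $\mathcal P$. By compactness, there is $\delta\in(0,\gamma^*/2)$ such that every point of $\mathcal C$ with $\bar\gamma\ge\gamma^*-\delta$ has $\epsilon_k\langle w_k,x_i\rangle\ge\delta$ for all $k$ and $i$.

We show by induction that the direction stays in $\mathcal C$, that $\tilde\gamma\ge\gamma^*-\delta$, and that $\|\theta_t\|\ge\|\theta_0\|$. This holds initially by (8). If it holds up to time $t$, then $L\le e^{-\gamma^*\|\theta_t\|^2/2}$. The next step is then shorter than $\delta\|\theta_t\|$, so it stays in $\mathcal P$ and is regular. Lemma D.1 completes the induction.

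Lemma D.2 now applies. Inequality (10) holds for any two neurons $j,k$ of opposite signs. Comparing the growth of $s_js_k$ and $\|\theta\|^2$ by (9) gives $\gamma_\infty\ge\gamma^*$. Every limit direction is therefore a maximizer in $\mathcal C$. So $\epsilon_k\xi_k/\|\xi_k\|\to(w^*,1)/\sqrt2$, and each sign carries half of $\|\theta\|^2$ in the limit.

It remains to show that $\|\xi_j\|/\|\xi_k\|$ converges when $\epsilon_j=\epsilon_k$. Fix $\varepsilon>0$, and let $r$ be this ratio at a sufficiently late time. At that time $\epsilon_k\big(\xi_k\pm(\xi_j-r\xi_k)/\varepsilon\big)\in\mathcal K$. By Lemma A.1, the ratio stays within $3\varepsilon/\gamma$ of $r$ afterwards. It is therefore a Cauchy sequence. ∎

## E Proofs for Gradient Flow

### E.1 Conventions

We describe a dataset by its positive inputs $x$ with weights $W_x$, and use the loss $\sum_xW_x[\ell(q^+(x))+\ell(q^-(x))]$. Rational weights are realized by repetition, up to a change of time. Scaling all inputs only rescales $\theta$ and time, so we may ignore the bound $\|x\|\le1$.

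The neurons are $(z_1,a_1)$, $(z_2,a_2)$ and $-(z_3,a_3)$, with $a_k>0$. Put $u_k=a_kz_k$ and $t_k=\langle u_k,x\rangle$. Then
$$q^\pm(x)=p(t_1+t_2+t_3)\pm\bar p(|t_1|+|t_2|-|t_3|).$$
The flow is $\dot z_k=a_kv_k$, $\dot a_k=\langle z_k,v_k\rangle$, where
$$v_k=\sum_xW_xc_k(x)x,\qquad c_k(x)=\sum_\pm g(q^\pm)\,\partial q^\pm/\partial t_k .$$
A state is *balanced* if $a_k=\|z_k\|$ for all $k$. It is *mirror-symmetric* if reflecting the third coordinate exchanges neurons 1 and 2 and fixes neuron 3. All our datasets are invariant under this reflection.

We use three standard facts.

- **(F1)** Fix the activation signs, so that the vector field is analytic, and shift time by $\lambda^{-1}\ln(1/\sigma)$. As $\sigma\to0$, the trajectory from $\sigma\bar\theta$ is $O(e^{\lambda t})$ and converges, locally uniformly in $\bar\theta$, to the *escape trajectory* $\xi_k=e^{\lambda t}b_k\xi^*+O(e^{3\lambda t})$. This is the continuous-time form of Lemmas B.1 and 5.2 for fixed signs. The escape trajectory lies on the unstable manifold of the origin. It depends smoothly on parameters of the field, as do its continuations through transversal crossings.
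- **(F2)** $\dot L=-\|\dot\theta\|^2$ almost everywhere (Davis et al., 2020).
- **(F3)** Let $E$ be the sum of the losses of all examples. Once $E<\ln2$, the quantity $\ell^{-1}(E)/\|\theta\|^2$ is nondecreasing (Lyu and Li, 2020). It is at most $\bar\gamma$.

### E.2 Three Inputs that Split Two Neurons

Let $\omega=1-\delta$ be rational and let $B$ be an integer. The set $H$ contains $x_0=(1,0,0)$ with weight $1$, and $x_\pm=(-1,B,\pm KB)$ with weight $\omega/(2B^2)$ each. We use the coordinates
$$z=\Big(s,\frac yB,\frac\zeta{KB}\Big),\qquad\chi=\frac ys-1,\qquad\upsilon=\frac\zeta s .$$
Thus $\langle z,x_0\rangle=s$ and $\langle z,x_\pm\rangle=s(\chi\pm\upsilon)$.

**Lemma E.1.** There are $\delta$ and $K$ such that, for all small $r>0$ and large $B$, the following holds as $\rho\to0$. The escape trajectory of $L_H$ with $b=(\rho,\rho,-1)$ has a balanced, mirror-symmetric continuation $\theta^\rho$ up to a time $T$, with these properties. The constants do not depend on $\rho$.

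1. Signs change only at two times $T_1<T_2$, which have distinct finite limits, and $|\chi_k|\le1/4$ until $T_2$.
   - At $T_1$, both $\langle z_3,x_\pm\rangle$ cross zero upwards, with speed at least $c$ for every choice of signs.
   - At $T_2$, all four $\langle z_{1,2},x_\pm\rangle$ reach zero from below, with speed at least $c\rho$. Neuron 1 then takes the signs $(+,-)$ on $(x_+,x_-)$ and neuron 2 takes $(-,+)$. They leave both hyperplanes with speed at least $c\rho$.
2. The norm $S=\|\theta^\rho(T)\|$ tends to infinity, $\rho\ge S^{-C}$, and $\int_{T_2}^TL_H\,dt\le C\ln S$. For fixed $T_3>\lim T_2$, on $[T_3,T]$ we have $\|\theta^\rho\|\le CS$ and $|\langle z_k,x\rangle|\ge c\rho$ for all $x\in H$.
3. At time $T$ we have $s_1/s_3=r$, $|\chi_3-1|\le1/4$, $|\chi_1|\le1$, $\chi_3-\chi_1\ge\bar p$ and $2\le\upsilon_1\le2K^2$. The normalized margin on $H$ is at least $c$.

*Proof.* With $\bar c_k=(c_k(x_+)+c_k(x_-))/2$, the flow is
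$$\dot s_k=a_k\Big(c_k(x_0)-\frac{\omega\bar c_k}{B^2}\Big),\qquad\dot y_k=a_k\omega\bar c_k,\qquad\dot\zeta_k=a_k\omega K^2\,\frac{c_k(x_+)-c_k(x_-)}2 .$$
Divide neurons 1 and 2 by $\rho$. For fixed signs, the system is then analytic in $(B^{-2},\rho)$, including at $(0,0)$. We first study the limit system at $(0,0)$.

In the limit system $a_k=s_k$, and the outputs depend only on neuron 3. Put $R=s_3^2$ and $\tau=R\chi_3$, the values of $t_3$ at $x_0$ and at $x_\pm$. Define
$$g_1(t)=g(t)+\alpha g(\alpha t),\qquad g_2(t)=\alpha g(t)+g(\alpha t).$$
Then $c_3=g_1(t_3)$. Also $c_1=g_2(t_3)$ if $\langle z_1,x\rangle$ has the sign of $t_3$, and $c_1=g_1(t_3)$ otherwise. In particular,
$$\dot R=2Rg_1(R),\qquad\dot\chi_3=\omega g_1(\tau)-(1+\chi_3)g_1(R).$$
Thus $R\to\infty$. The variable $\chi_3$ starts from $-\delta$ and stays in $(-1,1)$, because $\dot\chi_3$ points inwards at both ends.

**The two crossings.** Consider times with $R=O(\delta)$, before neuron 1 crosses. We have $\frac d{dt}(y_k-s_k)=s_k(\omega\bar c_k-c_k(x_0))=O(\delta)s_k$ and $\dot s_k=(p+O(\delta))s_k$. Hence $\chi_k=O(\delta)$ and $\tau=O(\delta^2)$. Expanding $g_1$ and $g_2$ at zero now gives
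$$\tfrac d{dt}(y_k-s_k)=ps_k\big(-\delta+\varrho_kR+O(\delta^2)\big),\qquad\varrho_3=\frac{1+\alpha^2}{4p}>\varrho_1=\frac\alpha{2p}.$$
Integration gives $\chi_k=-\delta+\varrho_kR/3+O(\delta^2)$. For small $\delta$, neuron 3 therefore reaches $\chi=0$ first and neuron 1 reaches it later. Each does so with speed $ps_k(2\delta+O(\delta^2))>0$. Fix such a $\delta$. Neuron 3 never crosses back, since at $\chi_3=0$ we have $\dot\chi_3=\omega p-g_1(R)$, which increases with $R$.

**Neuron 3 at late times.** The difference $X=R-\tau\in(0,R)$ satisfies
$$\dot X=Rg_1(R)\big[2+X/R-\omega g_1(\tau)/g_1(R)\big].$$
Since $g_1(\tau)/g_1(R)\asymp e^{\alpha X}$, the variable $X$ is bounded. Hence $\chi_3\to1$, and the bracket equals $2-\omega e^{\alpha X}+o(1)$. As $\int Rg_1(R)\,dt=\infty$, we obtain
$$Y:=\omega\,g(q^+(x_\pm))/g(q^+(x_0))\to2 .$$
In particular, $\tau\ge\tau_0>0$ after $T_2$, where $\tau_0$ does not depend on $K$.

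**The split.** With the signs $(+,-)$, neuron 1 satisfies
$$\tfrac d{dt}\langle z_1,x_\pm\rangle=s_1\big[\omega\bar c_1-g_2(R)\pm\tfrac12\omega K^2(g_2(\tau)-g_1(\tau))\big].$$
Here $|\omega\bar c_1-g_2(R)|\le g_2(\tau)$, and $(g_2-g_1)/g_2$ is bounded below by a positive constant on $[\tau_0,\infty)$. Fix $K$ so large that the last term always dominates and $\bar pK^2\ge2$. The signs $(+,-)$ then persist for all time.

**An invariant region.** Return to general $B$ and $\rho$. Consider balanced, mirror-symmetric states with $R=s_3^2\ge R_0$, $s_1/s_3\le r$ and
$$|Y-2|\le\tfrac{\bar p}4,\qquad|\chi_3-1|\le\tfrac14,\qquad|\chi_1-\alpha|\le\tfrac{\bar p}2,\qquad|\upsilon_1-2\bar pK^2|\le\tfrac{\bar pK^2}4. \tag{11}$$
Let $o(1)$ denote errors that vanish uniformly as $r\to0$ and $B,R_0\to\infty$. On $H$ we have $q^+=\alpha t_3+o(R)$ and $q^-=t_3+o(R)$, so $g(q^-)=o(g(q^+))$. Since $\ln(Y/\omega)=\alpha R(1-\chi_3+o(1))$ is bounded, $\chi_3=1+o(1)$.

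Let a prime denote the time derivative divided by $g(q^+(x_0))$. Up to errors $o(1)$,
$$(\ln s_1)'=1,\qquad(\ln s_3)'=\alpha,\qquad R^{-1}(\ln Y)'=\alpha^2(2-Y),$$
$$\chi_1'=pY-1-\chi_1,\qquad\upsilon_1'=\bar pK^2Y-\upsilon_1 .$$
So the field points strictly inwards on the faces of (11) for $Y$, $\chi_1$ and $\upsilon_1$, and the faces for $\chi_3$ are never reached. The region is invariant until $s_1/s_3=r$.

In the limit system, $Y\to2$ and the same equations give $\chi_1\to\alpha$ and $\upsilon_1\to2\bar pK^2$. So the limit trajectory satisfies (11) strictly at some finite time with $R>R_0$. By (F1), this fact and Item 1 persist for large $B$ and small $\rho$.

Inside the region, the rescaled time cannot stay bounded forever, since then the state would be bounded and $g(q^+(x_0))$ would be bounded below. As $\alpha<1$, the ratio $s_1/s_3$ therefore reaches $r$ at some time $T$. Until then, $s_1\le C\rho s_3^{2/\alpha}$ and $L_H\le C\frac d{dt}\ln s_3$. These bounds and (11) give Items 2 and 3. ∎

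Take a sequence $\rho\to0$ along which $\theta^\rho(T)/S$ converges, and call the limit $\theta^\dagger$. It is balanced and mirror-symmetric, and has positive margin on $H$. By Item 3, its vectors $u_1,u_2,u_3$ are linearly independent.

### E.3 Nine Inputs that Trap the Network

**Lemma E.2.** For small $r$ and large $B$, there is a reflection-invariant set $F_0$ of nine inputs with the following properties.

1. The direction $\theta^\dagger$ is a strict local maximizer on the unit sphere of the normalized margin $\bar\gamma_{F_0}$, and this margin is positive.
2. $\langle z,x\rangle\ne0$ for all $x\in F_0$ and all $z$ with $s>0$, $\zeta=0$ and $|\chi|\le1/2$.

*Proof.* Regard $\psi=\min\{q^+,q^-\}$ as a function of $t\in\mathbb R^3$. For small $\varepsilon>0$, consider the following points and gradients.

| $t$ | $d=\nabla\psi(t)$ |
|---|---|
| $(1-2\varepsilon,-\varepsilon,1)$ | $(1,\alpha,\alpha)$ |
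| $(1,\varepsilon,1)$ | $(\alpha,\alpha,1)$ |
| $(-1,\varepsilon,1)$ | $(1,\alpha,1)$ |
| $(-1+2\varepsilon,-\varepsilon,1)$ | $(\alpha,\alpha,\alpha)$ |

Add the four points obtained by exchanging the first two coordinates. Add also $(\varepsilon,\varepsilon,1)$, whose gradient is $(1,1,\alpha)$. At each of these nine points $t^j$, the function $\psi$ is positive and locally linear.

Consider the matrices $d^j(t^j)^\top$ at $\varepsilon=0$. The first four sum to $2(1+\alpha,2\alpha,1+\alpha)^\top e_3^\top$. The next four sum to $2(2\alpha,1+\alpha,1+\alpha)^\top e_3^\top$. The ninth is $(1,1,\alpha)^\top e_3^\top$. These three matrices span all matrices supported on the third column.

The first four matrices have zero second column, and their first columns span $\mathbb R^3$. The symmetric statement holds for the next four. So the nine matrices form a basis. Half the sum of the first eight, plus the ninth, equals $(2+3\alpha)J$, where $J=(1,1,1)^\top e_3^\top$. Fix $\varepsilon$ so small that the matrices still form a basis in which $J$ has positive coordinates.

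Let $\hat u_k=u_k/\|u_k\|$ at $\theta^\dagger$. By Item 3 of Lemma E.1, the matrix with entries $\langle\hat u_k,u_l\rangle/\|u_3\|$ tends to $J$ as $r\to0$ and $B\to\infty$. So it also has positive coordinates. Define $F_0=\{x^j\}$ by
$$\langle u_l,x^j\rangle=t^j_l/\psi(t^j),\qquad l=1,2,3 .$$
This set is reflection-invariant, and $\hat u_k=\sum_j\lambda_jd_k^jx^j$ with all $\lambda_j>0$.

Let $\tilde\theta$ be near $\theta^\dagger$, with products $\tilde u_k$. Its smaller margin on the pair $\pm x^j$ is $\psi_j=\sum_kd_k^j\langle\tilde u_k,x^j\rangle$. These are nine independent linear forms in $\tilde u$, all equal to $1$ at $\theta^\dagger$. We have
$$\tfrac12\|\tilde\theta\|^2\ge\sum_k\|\tilde u_k\|\ge\sum_k\langle\hat u_k,\tilde u_k\rangle=\sum_j\lambda_j\psi_j\ge\Big(\sum_j\lambda_j\Big)\min_j\psi_j .$$
Equality holds at $\theta^\dagger$. Equality forces $\tilde\theta$ to be balanced and all $\psi_j$ to be equal, so on the unit sphere it holds nowhere else nearby. This proves Item 1.

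For Item 2, expand $z$ in terms of $u_1+u_2$ and $u_3$. This shows that $\langle z,x^j\rangle$ is a positive multiple of $(\chi_3-\chi)(t_1^j+t_2^j)+O(r^2)$. Here $\chi_3-\chi\ge1/4$ and $|t_1^j+t_2^j|\ge2\varepsilon$, so the expression is nonzero for small $r$. ∎

Fix such $r$ and $B$. The final loss is $L=L_H+\epsilon L_F$, where $F=\kappa F_0$ has unit weights. We will choose $\kappa$ first, then $\rho$, then $\epsilon$.

The direction $\theta^\dagger$ has positive margin on $H\cup F$, so by (1) the vector $u_1+u_2+u_3$ separates this dataset. For small $\epsilon$, the vector $\mu$ has $\zeta=0$ and $\chi$ close to $-\delta$. It is therefore orthogonal to no input.

### E.4 Small Random Initialization Follows the Split Branch

**Lemma E.3.** There are $T_3>\lim T_2$ and $C$ with the following property. For all small $\rho$ and $\epsilon$, there is a nonempty open set $\mathcal O\subset\mathcal E$ such that, for $\bar\theta\in\mathcal O$ and all small $\sigma$, every trajectory of $L$ from $\sigma\bar\theta$ comes within $C\epsilon$ of $\theta^\rho(T_3)$.

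*Proof.* By Lemma E.2, we can choose $T_3$ so that the neuron directions of $\theta^\rho$ stay away from the hyperplanes of $F$ up to time $T_3$. Let $\theta^{\rho,\epsilon}$ be the mirror-symmetric escape trajectory of $L$ with the same $b$ and the same two sign changes. After neurons 1 and 2 are divided by $\rho$, the crossings are uniformly transversal. So (F1) gives $\theta^{\rho,\epsilon}(T_3)=\theta^\rho(T_3)+O(\epsilon)$, uniformly in $\rho$.

Now fix $\rho$ and $\epsilon$. Define $\bar\theta^0\in\mathcal E$ by
$$(z_{1,2},a_{1,2})=\rho(\bar\mu\pm c_1e_3,1),\qquad(z_3,a_3)=(\bar\mu,1),$$
where $c_1>0$ is so small that all $z_k$ have the activation signs of $\bar\mu$. It suffices to show that the time-shifted trajectories from $\sigma\bar\theta$ converge to $\theta^{\rho,\epsilon}$ up to time $T_3$, as $\sigma\to0$ and $\bar\theta\to\bar\theta^0$.

No sign changes near the origin, because each $\dot z_k$ is a positive multiple of a vector close to $\mu$. By (F1) and the transversality at $T_1$, convergence holds until neuron 1 or 2 first meets a hyperplane. This happens close to the second crossing time of $\theta^{\rho,\epsilon}$. We must determine which hyperplane each of the two neurons meets.

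Until that time, neurons 1 and 2 have the same reflection-invariant signs. For any neuron $k$ whose signs are reflection-invariant, pairing each input with its reflection gives
$$|\dot\zeta_k|\le C\|\theta\|\big(|a_1\zeta_1+a_2\zeta_2|+|a_3\zeta_3|\big). \tag{12}$$
The only exception is neuron 3 between its two crossings. That interval has length $O(|\zeta_3|)$, so it multiplies $|\zeta_3|$ by at most a constant. Since $\int\|\theta\|^2dt$ is bounded, Grönwall's inequality gives $\zeta_k=O(\sigma)$.

Let $Z=|\zeta_1+\zeta_2|+|\zeta_3|$. Outside the exceptional interval, (12) gives
$$\dot Z\le C\|\theta\|^2Z+C\sigma\|\theta\|\,|a_1-a_2|.$$
Initially $Z=o(\sigma)$, and $\int\|\theta\||a_1-a_2|\,dt\to0$ by dominated convergence. Hence $Z=o(\sigma)$ throughout. By (12), $\zeta_1$ and $\zeta_2$ change by $o(\sigma)$. Thus $\zeta_1\ge c\sigma$ and $\zeta_2\le-c\sigma$.

So far, neurons 1 and 2 have been multiplied by the same matrix. This matrix preserves $\|z\|^2-a^2$, so it has at most one singular value above $1$. The two neurons are therefore parallel up to $O(\sigma)$. Once one of them meets a hyperplane, the other does so within time $O(\sigma)$. During this time all $\zeta_k$ are $O(\sigma)$, so the same pairing argument shows that the second neuron's $\zeta$ changes by only $O(\sigma^2)$.

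It follows that neuron 1 meets $x_+^\perp$ while $\langle z_1,x_-\rangle<0$, and symmetrically for neuron 2. By Item 1 of Lemma E.1, which persists for small $\epsilon$, the normal velocity is positive on both sides of that hyperplane. So each neuron crosses it and then moves away from both hyperplanes. From then on the trajectory has the signs of $\theta^{\rho,\epsilon}$, and convergence up to $T_3$ follows. ∎

### E.5 Proof of Theorem 6.1

Choose a closed spherical cap $\mathcal U$ around $\theta^\dagger$ on which

- $\theta^\dagger$ is the only maximizer of $\bar\gamma_{F_0}$;
- the margins on $H$ and $F_0$ are positive;
- $u_1,u_2,u_3$ are linearly independent.

Choose a smaller cap $\mathcal U'$ with $\min_{\mathcal U'}\bar\gamma_{F_0}>\max_{\partial\mathcal U}\bar\gamma_{F_0}$. Neither cap depends on $\kappa$. Take a trajectory from Lemma E.3, with time shifted so that $\Delta=\|\theta-\theta^\rho\|$ is at most $C\epsilon$ at $T_3$.

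**Reaching $\theta^\dagger$.** While $\Delta\le\rho/S$, both trajectories have the same signs on $H$. On the segment between them, $L_H\le CL_H(\theta^\rho)$, and convexity of $\ell$ gives $\nabla^2L_H\succeq-CL_HI$. Hence
$$\dot\Delta\le CL_H(\theta^\rho)\Delta+C\epsilon S.$$
By Lemma E.1, $\Delta\le S^C\epsilon(T-T_3)$ on $[T_3,T]$ for as long as $\Delta\le\rho/S$.

Choose $\epsilon\asymp S^{-C_1}/(T-T_3)$, with $C_1$ large, so that the weights of $H$ divided by $\epsilon$ are integers. Since $\rho\ge S^{-C}$, the bound $\Delta\le\rho/S$ then holds up to time $T$. Since $L_H(\theta^\rho)$ decreases,
$$L_H(\theta(T))\le\frac{C\ln S}{T-T_3}\le\epsilon S^{C_1+1}.$$
Put $E=L/\epsilon$. This is the sum of the losses of all examples, counted with multiplicity. At time $T$ it is at most a fixed power of $S$.

**The set $F$ takes over.** After time $T$, suppose that $L_H>\epsilon L_F$, that the direction lies in $\mathcal U'$, and that $\|\theta\|\in[S/2,2S]$. By homogeneity and positivity of the margins, $\langle\dot\theta,\theta\rangle\ge cL_H\|\theta\|^2\ge\frac c2L\|\theta\|^2$. With (F2), this gives
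$$-\tfrac d{dt}\ln E\ge c'S\|\dot\theta\|.$$
On the other hand, $E\ge L_F\ge\frac12e^{-C'\kappa S^2}$. So this phase lasts a finite time, and its path length is at most $C''\kappa S+o(S)$. The constants $c'$, $C'$ and $C''$ do not depend on $\kappa$.

Fix $\kappa$ small, and then take $\rho$ small along our sequence. The path is too short to leave $\mathcal U'$ or the range of norms. So the trajectory reaches a time with $L_H\le\epsilon L_F$, direction in $\mathcal U'$ and norm at least $S/2$.

**Trapping.** At that time $E\le2L_F$. For small $\rho$,
$$\frac{\ell^{-1}(E)}{\|\theta\|^2}\ge\kappa\min_{\mathcal U'}\bar\gamma_{F_0}-O(S^{-2})>\kappa\max_{\partial\mathcal U}\bar\gamma_{F_0}.$$
By (F3), the left side never decreases and is at most $\kappa\bar\gamma_{F_0}(\theta)$. So the direction never reaches $\partial\mathcal U$. By Lemma 3.1 and linear independence, the compact set $\mathcal U$ contains no global-max-margin direction. Therefore
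$$\limsup_{t\to\infty}\bar\gamma(\theta(t))\le\max_{\mathcal U}\bar\gamma<\gamma^*.$$
∎
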